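\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\one}{\mathbf{1}}

\title{Lossless Subsampling for Subsequent Boosting\\ Needs Superlinearly Many Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a data set cannot always be reduced to a number of examples linear in the VC dimension, even when a vote of hypotheses fits it almost unanimously. We construct finite binary classes of VC dimension at most $d$, and samples in which any set of fewer than $\exp(d^{4/5})$ examples is realizable, such that $d^{7/6-o(1)}$ examples must be retained to recover the labels. The decoder is arbitrary and may receive any prescribed amount of side information. The linear bound of the sample compression conjecture is therefore false for the samples that boosting fits. The exactly realizable case remains open.
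\end{abstract}

\section{Introduction}

When a data set is too large for the learning algorithm one wants to run, the usual remedy is to keep part of it. Mineiro and Karampatziakis~\cite{MK} asked how much can be discarded before empirical risk minimization (ERM) suffers. They sample in proportion to the loss of a cheap model and, in their main experiment, fit boosted trees to what remains. Their guarantee holds down to a sampling rate set by the loss of the cheap model, which they compare to the threshold for lossless compression.

What is the true threshold? Consider the most favorable case. The subsampler knows the hypothesis class and has unlimited time, the data have no noise, and the learner that receives the subsample may be designed for the purpose. We ask only that this learner reproduce the training labels, as ERM on all the data would. For a class of VC dimension $d$, the sample compression conjecture~\cite{FW,W} says that $O(d)$ examples suffice whenever one hypothesis fits the data.

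If the final model is a boosted ensemble, the corresponding assumption is that a weighted vote of base hypotheses fits the data with a margin. At constant margin this costs nothing statistically: $O(d)$ random examples still give small constant error. It is natural to expect that it costs nothing in compression either. We show that linear size fails here by a polynomial factor, even when the margin is exponentially close to its largest possible value.

\subsection{Relation to Prior Work}

Sample compression is due to Littlestone and Warmuth~\cite{LW}. Boosting compresses a sample $S$ to $O(d\log|S|)$ examples~\cite{F}. Moran and Yehudayoff~\cite{MY} obtained $2^{O(d)}$ for every sample size, and Cai et al.~\cite{Cai} recently obtained $O(d^2\log^2 d)$. Several authors then reduced this to $O(d^2)$; see the account in~\cite{HSp}. There are also bounds that are linear in $d$ and grow slowly with the domain~\cite{ZRL}.

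The arguments of~\cite{F,MY,Cai} make little use of exact realizability. The first two need only that every $O(d)$ examples have a consistent hypothesis. In the third, the target is the starting distribution of an iteration that tolerates a small constant error at each example. These are properties of samples fitted with a large margin, a setting studied in~\cite{AGHM}. Our result shows that such properties alone cannot yield a linear bound.

For unrestricted schemes and binary classes, the published lower bounds we know of are linear in $d$; the same is true of the bound for unlabeled schemes in~\cite{PT}. Larger bounds have been proved for proper schemes~\cite{HSp} and stable schemes~\cite{HSs}. They are also known for partial and multiclass concept classes~\cite{AHHM,P}, where no bound in terms of the dimension exists. In our setting the class is total and binary, the scheme is unrestricted, and the argument of~\cite{MY} gives a bound depending only on $d$. Like~\cite{HSp}, we hide a separate secret from each small set of examples.

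The proof uses two results from outside learning theory. One is Otto's construction of finite groups without short coset cycles~\cite{O}. The other is Simon's theorem on piecewise testable languages~\cite{S}. We also need digraphs of large girth in which every small set has a common neighbor. Their existence was shown in~\cite{AHL}; we give a direct construction because we need a size bound.

\subsection{Contributions}

We prove a lower bound of order $d^{7/6}/\ln^{7/3}d$ on lossless subsampling of almost realizable data, for arbitrary decoders. There are two ingredients. A linear program lets a hypothesis change its behavior around any typical set of $m$ examples while keeping a description of length $m^{6/7+o(1)}$. Repeated use of this program is then shown to be confluent, which lets us realize it in a finite class of small VC dimension.

\section{Derivation of the Lower Bound}

A sample is a finite set of labeled points of a domain $\mathcal X$, and $\mathcal H$ is a class of functions $\mathcal X\to\{0,1\}$.

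\begin{definition}[Almost Realizable]
A sample is \emph{$\delta$-realizable} if there is a distribution on $\mathcal H$ under which each of its examples is misclassified with probability at most $\delta$.
\end{definition}

The case $\delta=0$ is ordinary realizability. By a union bound, any set of fewer than $1/\delta$ examples from a $\delta$-realizable sample is realizable.

\begin{definition}[Lossless Scheme]
A \emph{scheme} with budget $m$ and $b$ side bits is a map that takes a sequence of at most $m$ labeled examples and a $b$-bit string, and returns a function $\mathcal X\to\{0,1\}$. It is \emph{lossless} on a sample $S$ if some sequence of examples from $S$ and some string produce a function that agrees with all of $S$.
\end{definition}

To defeat a scheme, we provide for every $m$ examples some further examples whose labels can be redrawn while those $m$ stay fixed. Redrawing repeatedly generates a large family of overlapping samples. The difficulty is that a hypothesis fitted to one sample must be defined on all the others. If it keeps predicting the redrawn labels, its errors accumulate and the class shatters $m$ points. It must instead give up on these points and predict $0$. It has to do so by a simple rule, and without changing its predictions on the $m$ fixed examples.

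\subsection{A Hypothesis That Gives Way}

Throughout, $m$ is sufficiently large and
\[
\epsilon=m^{-1/7},\qquad \eta=m^{-2/7}\ln m,\qquad \Delta=\epsilon^2m,\qquad \ell=\lceil 100/\epsilon\rceil .
\]
Lemma~\ref{l:digraph} supplies a digraph on a finite set $\mathcal C$ of \emph{colors}. It has no closed walk of length between $1$ and $\ell$, and any set of at most $m^{\ell+1}$ colors has a common out-neighbor.

A \emph{type} is a tuple $x=(c(x);C_1(x),\dots,C_\ell(x))$, where $c(x)$ is a color and $C_k(x)$ is a set of at most $m^k$ in-neighbors of $c(x)$. Let $V$ be the set of types. A \emph{window} is a set of exactly $m$ types, and $\mathcal T$ is the set of windows. The \emph{blocker} of a window $T$ is the type $x_T$ with
\[
C_1(x_T)=\{c(t):t\in T\},\qquad C_{k+1}(x_T)=\bigcup_{t\in T}C_k(t)\quad(k<\ell),
\]
and with $c(x_T)$ a fixed common out-neighbor of all these colors. There are no loops, so $x_T\notin T$. Write $\bar T=T\cup\{x_T\}$.

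Let $D(a,x)$ be the least $k$ with $a\in C_k(x)$, or $\infty$ if there is none. For $a\in\mathcal C$ and $1\le k\le\ell$ define the \emph{kernel}
\[
\kappa_{a,k}(x)=\min\{1,\,2^{\,k-D(a,x)}\}.
\]
We will use three immediate facts, valid for $k<\ell$:
\begin{align}
&\kappa_{c(t),1}(x_T)=1&&\text{for }t\in T;\label{k1}\\
&\kappa_{a,k}(x_T)\ge\tfrac12&&\text{if }D(a,t)\le k\text{ for some }t\in\bar T;\label{k2}\\
&\kappa_{a,k}(t)=\tfrac12\kappa_{a,k+1}(t)&&\text{if }D(a,t)>k.\label{k3}
\end{align}

A hypothesis will give up on a type when a score falls below a threshold. Let $\mathcal B$ be the set of functions $\rho-\sum w_{a,k}\kappa_{a,k}$ with $0\le\rho\le3$, $w\ge0$ and $\sum w_{a,k}\le9$. Given thresholds $U:V\to[1,2]$, call a window $T$ \emph{good} for $U$ if
\begin{equation}\label{good}
\bigl|\{t\in T:|B(t)-U(t)|\le\gamma\}\bigr|\le12\gamma m
\qquad\text{for all }B\in\mathcal B,\ \gamma\in\{\eta,2\epsilon\}.
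\end{equation}

The score is chosen by a linear program. Its nonnegative variables are $z=(\rho,w,v,r)$, with $w$ indexed by pairs $(a,k)$ and $v,r$ indexed by types. Put
\begin{align*}
B_z(x)&=\rho-\sum_{a,k}w_{a,k}\kappa_{a,k}(x)-\sum_t(v_t+r_t)\kappa_{c(t),1}(x),\\
F_z(x)&=B_z(x)+\Delta v_x,\\
\mu(z)&=\sum_{a,k}w_{a,k}+\sum_t(v_t+r_t),\\
\Phi(z)&=\rho+\sum_{a,k}2^{k-\ell}w_{a,k}+2^{1-\ell}\sum_t(v_t+r_t).
\end{align*}
Order vectors lexicographically by $(\Phi,\mu,\sum v_t,\sum r_t)$ and then by their coordinates, and write $\preceq$ for this order. For $I,A,R\subseteq V$, the program $\LP(I,A,R)$ asks for the least $z$ such that
\[
\begin{aligned}
F_z(t)&\ge U(t)-\eta\quad(t\in I\cap A),&\qquad r_t&\ge\tfrac1{6\Delta}\quad(t\in R),\\
F_z(t)&\le U(t)+\eta\quad(t\in I\setminus A),&\qquad \mu(z)&\le9.
\end{aligned}
\]
If the program is feasible, its optimum exists, is unique and is a vertex.

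Here $A$ is the set of types on which the hypothesis still predicts. The program tries to lower $\rho$. To keep a type $t$ in $A$ it may buy slack $\Delta v_t$, and by \eqref{k1} each purchase on a window lowers the score of its blocker. So either $\rho$ becomes small or the mass $\mu$ is used up, and in both cases the blocker is given up. The set $R$ records types at which an outdated prediction may survive. Charging for them keeps their number small.

Let $\hat B_z$ be obtained from $B_z$ in two steps. In the sum over $t$, replace kernel values below $1/m$ by $0$. Then round every coordinate of $z$ down to a multiple of $m^{-2}$.

\begin{definition}[Automaton]\label{d:aut}
Fix $U$. A state is a triple $(z,A,R)$. The initial state has $\rho=3$, all other coordinates $0$, $A=V$ and $R=\emptyset$. A window that is not good leaves the state unchanged. A good window $T$ sends $(z,A,R)$ to $(z',A',R')$, where
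\begin{align*}
R'&=(R\cap\bar T)\cup(A\cap\{x_T\}),\\
z'&=\text{the optimum of }\LP(T,A,R'),\\
A'&=(A\cap T)\cup\{x\notin T:\hat B_{z'}(x)\ge U(x)\}.
\end{align*}
Only states reachable from the initial state are considered.
\end{definition}

Lemma~\ref{l:step} shows that this is well defined. Lemma~\ref{l:thr} gives a list $\mathcal U$ of threshold functions such that each window is good for nearly all of them. The vote that fits a sample will range over this list.

\subsection{The Hard Samples}

Let $n\ge8$ be large enough that
\begin{equation}\label{n}
2^b\,(n|\mathcal T|+1)^m\,2^{1-n/2}<1 .
\end{equation}
A \emph{name} is a pair $y=(T,j)\in\mathcal T\times[n]$. Its window is $T$ and its type is $\tau(y)=x_T$. Each name $y$ has its own set $E_y$ of $2^n$ \emph{letters}, and $E$ is the disjoint union of these sets. A letter in $E_y$ has the same window as $y$ and acts on states through that window. Put
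\[
\beta(y)=\{e\in E:\text{the window of $e$ contains }\tau(y)\},\qquad\alpha(y)=\beta(y)\cup E_y .
\]

Lemma~\ref{l:conf} gives an $L\ge1$ with the following property. For every $U\in\mathcal U$, the state reached on a word $\mathbf p$ depends only on the set $\sub(\mathbf p)$ of its subsequences of length at most $L$. Let $L_0$ be the number of words of length at most $L$, and let $N=2^mm(2L_0+3)$. Let $G$ be a finite group generated by $E$ with no coset cycle of length at most $2^{|E|}N$, as in Theorem~\ref{t:otto}. Write $G_\alpha$ for the subgroup generated by $\alpha\subseteq E$, and $\pi(\mathbf p)$ for the value of a word in $G$.

\begin{definition}[Samples and Hypotheses]\label{d:class}
The domain $\mathcal X$ consists of the pairs $(y,gG_{\alpha(y)})$, for names $y$ and $g\in G$. For each name $y$, let $\lambda_y:G\to\{0,1\}$ be constant on left cosets of $G_{\beta(y)}$. For $g\in G$, the sample $S_g$ contains, for each name $y$, the point $(y,gG_{\alpha(y)})$ with label $\lambda_y(g)$.

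The class $\mathcal H$ has a hypothesis $h_{\omega,U}$ for each $\omega\in G$ and $U\in\mathcal U$. Its value at $(y,C)$ is $0$ if the window of $y$ is not good for $U$. Otherwise fix, among the words $\mathbf p$ with $\omega\pi(\mathbf p)\in C$, one that minimizes $|\sub(\mathbf p)|$. If $(z,A,R)$ is the state reached on $\mathbf p$, set
\[
h_{\omega,U}(y,C)=\one[\tau(y)\in A]\;\lambda_y(\omega\pi(\mathbf p)).
\]
\end{definition}

Choosing the labels $\lambda_y$ at random gives our result.

\begin{theorem}\label{t:main}
There is a constant $c_0>0$ such that the following holds for every sufficiently large $d$ and every $b$. There is a binary class $\mathcal H$ of VC dimension at most $d$ on a finite domain, for which no scheme with $b$ side bits and budget at most
\[
c_0\,\frac{d^{7/6}}{\ln^{7/3}d}
\]
is lossless on all $\exp(-d^{4/5})$-realizable samples.
\end{theorem}
\begin{proof}The proof is given in the appendix.\end{proof}

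The bound does not depend on $b$. Importance weights of any fixed precision are side information, so the theorem covers weighted subsamples followed by any learning algorithm. One can also take the disjoint union of the domains over all $b$ and extend each hypothesis by zero. This gives a single countable class of VC dimension at most $d$ that defeats every finite $b$.

On each hard sample, ERM over weighted votes can achieve zero error with nearly full margin. Moreover, some single hypothesis errs on at most an $\exp(-d^{4/5})$ fraction of the sample. The hard samples are very large, as they must be in view of the $O(d\log|S|)$ bound. The theorem concerns exact recovery of the labels and gives no lower bound on excess risk.

The exponent comes from a balance. Slack is bought on about $m/\ell$ types. Up to logarithms, a vertex of the program has $m^{2/3}\ell^{1/3}$ nonzero weights $w_{a,k}$, and each takes $\ell$ bits to specify. The two costs meet at $\ell=m^{1/7}$.

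\section{Conclusion}

Lossless subsampling for subsequent boosting can require polynomially more examples than the VC dimension of the base class. This remains true when no subsample of size below $\exp(d^{4/5})$ distinguishes the data from realizable data.

We have not settled the sample compression conjecture itself. Each of our hypotheses predicts $0$ on the rare names whose windows are not good for its thresholds, and we do not know how to remove these errors. Any proof of the conjecture must use the difference between $\delta=0$ and $\delta=\exp(-d^{4/5})$. The correct exponent for almost realizable samples is also open.

\section{Appendix (Proofs)}

We begin with the two imported theorems. A \emph{coset cycle} of length $s\ge2$ is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_s}$, with $g_i\in G$ and $\alpha_i\subseteq E$, such that for all $i$
\[
g_{i+1}\in g_iG_{\alpha_i}\qquad\text{and}\qquad
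g_iG_{\alpha_{i-1}\cap\alpha_i}\cap g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}=\emptyset .
\]

\begin{theorem}[Otto~\cite{O}]\label{t:otto}
For every finite set $E$ and every $s$, there is a finite group generated by $E$, in which the members of $E$ are distinct nontrivial involutions, and which has no coset cycle of length at most $s$.
\end{theorem}

\begin{theorem}[Simon~\cite{S}; see {\cite[Ch.~4]{Pin}}]\label{t:simon}
Let the letters of a finite alphabet act on a finite set. Suppose there is an $s$ such that, for all words $\mathbf p$ and $\mathbf q$, the word $\mathbf p^{s+1}$ acts as $\mathbf p^s$ and $(\mathbf{pq})^s$ acts as $(\mathbf{qp})^s$. Then there is an $L$ such that words with the same subsequences of length at most $L$ act identically.
\end{theorem}

\begin{lemma}\label{l:digraph}
The color digraph exists, and it can be chosen so that $\ln\ln|\mathcal T|=O(\ell^2\ln m)$.
\end{lemma}
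\begin{proof}
Let $K=m^{\ell+1}$ and $Q=K^{\ell+1}$. A color is a tuple $(p;P_1,\dots,P_\ell)$ with $p\in[Q]$, $P_k\subseteq[Q]\setminus\{p\}$ and $|P_k|\le K^k$. It has an arc to $(p';P'_1,\dots,P'_\ell)$ if $p\in P'_1$ and $P_k\subseteq P'_{k+1}$ for all $k<\ell$. A closed walk of length $k\le\ell$ would give $p\in P_k$, which is excluded.

Given at most $K$ colors, let $P'_1$ be the set of their first entries and let $P'_{k+1}$ be the union of their sets $P_k$. These sets have fewer than $Q$ elements in total, so we can choose $p'$ outside all of them. This gives a common out-neighbor. Finally, $|\mathcal C|\le Q2^{\ell Q}$, $|V|\le(|\mathcal C|+1)^K$ and $|\mathcal T|\le|V|^m$.
\end{proof}

Call $U$ \emph{generic} if $F_z(t)\ne U(t)\pm\eta$ whenever $z$ is the optimum of some $\LP(I,A,R)$ and $t\notin I$.

\begin{lemma}\label{l:thr}
There is a list $\mathcal U$ of $\lceil e^{\eta m}\rceil$ generic threshold functions such that every window is good for all but an $\exp(-m^{5/7})$ fraction of them.
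\end{lemma}
\begin{proof}
Draw the values $U(t)$ independently and uniformly from $[1,2]$. There are finitely many programs, and $\LP(I,A,R)$ depends only on $U|_I$. So $U$ is almost surely generic.

Fix $T$. We first cover $\mathcal B$ on $T$ by Maurey's sampling argument. At most $\ell m^{\ell+2}$ kernels are nonzero somewhere on $T$. On $T$, the sum $\sum w_{a,k}\kappa_{a,k}$ is $9$ times the mean of a random function which is one of these kernels or zero. By Hoeffding's inequality and a union bound over $T$, it is within $\eta/2$ on all of $T$ of $9$ times an average of $O(\eta^{-2}\ln m)$ such functions. Rounding $\rho$ as well, we obtain an $\eta$-cover in the maximum norm on $T$ of size
\[
\exp\bigl(O(\ell\eta^{-2}\ln^2m)\bigr)=\exp\bigl(O(m^{5/7})\bigr)=e^{o(\eta m)}.
\]

If \eqref{good} fails for some $\gamma$, then some $B'$ in the cover satisfies $|B'(t)-U(t)|\le2\gamma$ for more than $12\gamma m$ types $t\in T$. For fixed $B'$ these events are independent and have probability at most $4\gamma$ each. Chernoff's bound gives probability at most $e^{-5\gamma m}$. Hence $T$ fails to be good with probability at most $e^{-4\eta m}$.

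Draw the members of $\mathcal U$ independently and let $j=\lceil\ln(2|\mathcal T|)\rceil$. A given window fails for $j$ or more of them with probability at most $(|\mathcal U|e^{-4\eta m})^j\le e^{-j}$. With probability at least $1/2$ this happens for no window. By Lemma~\ref{l:digraph}, $j/|\mathcal U|\le\exp(-m^{5/7})$.
\end{proof}

In the next four lemmas, $U\in\mathcal U$ is fixed. A type in $I$ is \emph{tight} if its constraint on $F_z$ holds with equality.

\begin{lemma}\label{l:lp}
Let $T$ be good, $I\in\{T,\bar T\}$ and $R\subseteq\bar T$. Let $z$ be the optimum of $\LP(I,A,R)$, and suppose that $\Phi(z)\le3$. Then:
\begin{enumerate}
\item[(a)] $r=\frac1{6\Delta}\one_R$, and $v_t>0$ only for tight $t\in I\cap A$;
\item[(b)] at most $34\epsilon m$ types are tight, and at most $13\eta m$ of the $w_{a,k}$ are nonzero;
\item[(c)] $B_z(x_T)\le(1+v_{x_T})/2$.
\end{enumerate}
\end{lemma}
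\begin{proof}
(a) Moving mass from $r_t$ to $w_{c(t),1}$ preserves $F_z$, $\Phi$, $\mu$ and $\sum v$, and lowers $\sum r$. So $r_t$ is at its lower bound. Moving mass from $v_t$ to $w_{c(t),1}$ preserves $\Phi$ and $\mu$, lowers $\sum v$, and changes $F_z$ only by lowering it at $t$. A small such move is feasible unless $t\in I\cap A$ is tight.

(b) Note that $B_z\in\mathcal B$. A tight type has $|B_z(t)-U(t)|\le\eta+\Delta v_t$. At most $9\Delta/\epsilon=9\epsilon m$ types have $\Delta v_t>\epsilon$. Since $\eta\le\epsilon$, condition \eqref{good} allows at most $24\epsilon m$ other tight types in $T$. Including $x_T$, the total is at most $34\epsilon m$.

At a vertex, the number of variables strictly above their lower bounds is at most the number of other active constraints. This is at most one more than the number of tight types. By (a), each positive $v_t$ accounts for its own tight type. The remaining tight types satisfy $|B_z(t)-U(t)|=\eta$, so there are at most $12\eta m+1$ of them. Hence at most $12\eta m+2$ of the $w_{a,k}$ are positive.

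(c) This is clear if $\rho\le1/2$, so assume $\rho>1/2$. We first show that $\mu(z)=9$.

Let $I_0$ be the set of tight types in $A$. Let $H$ be the matrix with entries $H(t,t')=\kappa_{c(t'),1}(t)\in[0,1]$ for $t,t'\in I_0$. A positive entry gives an arc from $c(t')$ to $c(t)$. So the digraph of positive entries has no closed walk of length between $1$ and $\ell$. Let $W_k$ be its number of walks with $k$ vertices, and let $W_0=1$.

For $k\le\ell$, such a walk has distinct vertices. They induce an acyclic digraph, which has at most one Hamiltonian path. Thus $W_k\le|I_0|^k/k!$ for $k\le\ell$. Cutting a longer walk into blocks gives $W_{i\ell+j}\le W_\ell^iW_j$. Put $\theta=|I_0|/\Delta$, so that $\theta\le34/\epsilon\le0.34\ell$ and $\theta^\ell/\ell!\le(0.34e)^\ell\le1/2$. Then
\[
\sum_{k\ge0}W_k\Delta^{-k}\le e^\theta\sum_{i\ge0}2^{-i}\le2e^{0.34\ell}.
\]
Therefore the series $\xi=\sum_{k\ge1}\Delta^{-k}H^{k-1}\one$ converges to a nonnegative vector with
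\[
\Delta\xi=\one+H\xi,\qquad 2^{1-\ell}\sum_{t\in I_0}\xi_t<1 .
\]

Suppose $\mu(z)<9$. For small $s>0$, decrease $\rho$ by $s$ and increase $v_t$ by $s\xi_t$ for each $t\in I_0$. This leaves $F_z$ unchanged on $I_0$ and lowers it elsewhere, so all constraints still hold. It also lowers $\Phi$, which contradicts optimality. Hence $\mu(z)=9$.

Next, suppose $w_{a,k}>0$ with $k<\ell$. Then $D(a,t)\le k$ for some $t\in I$. Otherwise we could remove this weight and add half of it to $w_{a,k+1}$. By \eqref{k3} that would preserve $F_z$ on $I$, and it would preserve $\Phi$ and lower $\mu$.

By \eqref{k1} and \eqref{k2}, all the mass therefore multiplies kernels of value at least $1/2$ at $x_T$, with three possible exceptions. These are $\sum_aw_{a,\ell}\le\Phi(z)\le3$, $r_{x_T}\le1$, and $v_{x_T}$. So
\[
B_z(x_T)\le3-\tfrac12(9-3-1-v_{x_T})=\tfrac12(1+v_{x_T}).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:step}
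The automaton is well defined and has finitely many states. In every state, $z$ is feasible for $\LP(V,A,R)$, $\Phi(z)\le3$ and $|R|\le54\Delta$. A transition by a good window $T$ satisfies $x_T\notin A'$ and $z'\preceq z$, with $z'\ne z$ if $x_T\in A$. Its result depends on the old state only through $A\cap\bar T$ and $R\cap\bar T$.
\end{lemma}
\begin{proof}
We use induction. The initial state has the stated properties. Consider a transition from a state that has them.

If $x_T\notin A$, then $R'\subseteq R$. So $z$ is feasible for $\LP(T,A,R')$, and $z'\preceq z$.

If $x_T\in A$, let $z^1\preceq z$ be the optimum of $\LP(\bar T,A,R\cap\bar T)$. Lemma~\ref{l:lp}(c) gives
\[
\tfrac34\le U(x_T)-\eta\le F_{z^1}(x_T)\le\tfrac12+(\Delta+\tfrac12)v^1_{x_T},
\]
so $v^1_{x_T}\ge1/(6\Delta)$. Move this mass to $r_{x_T}$. The result is feasible for $\LP(T,A,R')$ and strictly precedes $z^1$. So $z'$ exists and strictly precedes $z$.

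In both cases Lemma~\ref{l:lp} applies to $z'$ with $I=T$. The mass constraint gives $|R'|\le54\Delta$. Thus $z'$ has at most $m$ nonzero coordinates, and
\begin{equation}\label{round}
|\hat B_{z'}(x)-B_{z'}(x)|\le 9/m+m\cdot m^{-2}\le\eta\qquad(x\in V).
\end{equation}
Outside $T$ we have $v'=0$. So \eqref{round} and the definition of $A'$ make $z'$ feasible for $\LP(V,A',R')$. Also $\hat B_{z'}(x_T)\le1/2+\eta<1$, so $x_T\notin A'$. The last assertion is clear from Definition~\ref{d:aut}, and it implies that there are finitely many states.
\end{proof}

Call $x$ an \emph{exception} of a state if $\one[x\in A]\ne\one[\hat B_z(x)\ge U(x)]$.

\begin{lemma}\label{l:count}
If $Y\subseteq V$ and $|Y|\le m^3$, then the pair $(A\cap Y,R\cap Y)$ takes at most $\exp(O(m^{6/7}\ln^2m))$ values over all states.
\end{lemma}
\begin{proof}
Consider a state produced by a good window $T$. All its exceptions lie in $T$. By \eqref{round} and the constraints, an exception $t$ has $v_t>0$ or $|B_z(t)-U(t)|\le\eta$. So there are $O(\epsilon m)$ exceptions. Their trace on $Y$, together with that of $R$, can be chosen in $\exp(O(\epsilon m\ln m))$ ways.

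It remains to count the restrictions of $\hat B_z$ to $Y$. Each rounded coefficient has $O(m^2)$ possible values. There are at most $13\eta m$ terms with a coefficient $w_{a,k}$, and only $\exp(O(\ell\ln m))$ kernels are nonzero somewhere on $Y$. There are $O(\epsilon m)$ terms with a coefficient $v_t$ or $r_t$. The truncated kernel of such a term vanishes at $x$ unless $D(c(t),x)\le1+\log_2m$. So only $\exp(O(\ln^2m))$ truncated kernels are nonzero somewhere on $Y$. The logarithm of the count is therefore
\[
O(\eta m\ell\ln m+\epsilon m\ln^2m)=O(m^{6/7}\ln^2m).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:conf}
For all sufficiently large $L$, words over $E$ with the same subsequences of length at most $L$ act identically on states.
\end{lemma}
\begin{proof}
First, no state recurs once it has been left. Indeed, $z$ never increases. If a good window leaves $z$ unchanged, then $x_T\notin A$ by Lemma~\ref{l:step}. In that case $R$ and the set of exceptions can only shrink, and together with $z$ they determine the state.

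Second, let $J$ be a nonempty set of good windows and let $\sigma_0$ be a state. Suppose $(z,A,R)$ is reached from $\sigma_0$ using windows in $J$, and is fixed by every window in $J$. We claim that it is determined by $\sigma_0$ and $J$. Put $I=\bigcap_{T\in J}T$ and $I^+=\bigcap_{T\in J}\bar T$.

Windows in $J$ preserve $A\cap I$, $R\cap I$ and $(A\cup R)\cap I^+$. Since the state is fixed, $R\subseteq I^+$. Every type in $I^+\setminus I$ is the blocker of a window in $J$, so it is not in $A$. These facts determine $R$ and $A\cap I$.

The vector $z$ is the optimum of $\LP(T,A,R)$ for every $T\in J$. By genericity, any type $t$ with $F_z(t)=U(t)\pm\eta$ lies in every such $T$, and hence in $I$. Deleting slack constraints does not change the optimum. So $z$ is the optimum of $\LP(I,A,R)$, which is determined. Finally, every exception lies in each $T\in J$, so $z$ determines $A\setminus I$. This proves the claim.

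Let $s$ be the number of states. By the first observation, the state reached from any $\sigma_0$ on $\mathbf p^s$ is fixed by every letter of $\mathbf p$. By the claim, it depends only on $\sigma_0$ and the set of letters in $\mathbf p$. Both hypotheses of Theorem~\ref{t:simon} follow.
\end{proof}

Let $\mathbb F$ be the group generated by $E$ subject only to the relations $e^2=1$. Its elements are the \emph{reduced} words, those with no two equal adjacent letters. Its Cayley graph is a tree, in which each left coset of $\mathbb F_\alpha$ is a subtree. The map $\pi$ is a homomorphism from $\mathbb F$ onto $G$. The next lemma is a form of the local tree structure for which Otto's groups were designed~\cite{O}.

\begin{lemma}\label{l:lift}
We have $G_\alpha\cap G_{\alpha'}=G_{\alpha\cap\alpha'}$ for all $\alpha,\alpha'\subseteq E$. Moreover, every $X\subseteq G$ with $|X|\le N$ has a map $g\mapsto\tilde g$ into $\mathbb F$ such that $\pi(\tilde g)=g$ and
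\[
g^{-1}h\in G_\alpha\ \Longrightarrow\ \tilde g^{-1}\tilde h\in\mathbb F_\alpha\qquad(g,h\in X,\ \alpha\subseteq E).
\]
\end{lemma}
\begin{proof}
If $h\in G_\alpha\cap G_{\alpha'}$, then $(1,\alpha),(h,\alpha')$ would be a coset cycle unless $h\in G_{\alpha\cap\alpha'}$. This proves the first assertion.

Suppose cosets $C_i$ of $G_{\alpha_i}$, for $i\in\mathbb Z_s$ with $3\le s\le2^{|E|}N$, are such that consecutive ones meet. Choose $g_i\in C_{i-1}\cap C_i$. The sequence $(g_i,\alpha_i)$ is not a coset cycle, so
\begin{equation}\label{triple}
C_{i-1}\cap C_i\cap C_{i+1}\ne\emptyset\quad\text{for some }i.
\end{equation}
In particular, three pairwise intersecting cosets have a common element. The same follows for any number of them by induction, on replacing two by their intersection.

Form a graph on the pairs $(\alpha,gG_\alpha)$ with $g\in X$ and $\alpha\subseteq E$, joining two pairs when their cosets meet. It has at most $2^{|E|}N$ vertices, so it is chordal by \eqref{triple}. Its maximal cliques can therefore be arranged in a tree in which the cliques containing any given vertex form a subtree~\cite{G}. For each maximal clique $Q$, choose $h_Q$ common to all its cosets.

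For adjacent cliques $Q$ and $Q'$, let $\alpha_{QQ'}$ be the intersection of the sets $\alpha$ over their shared vertices. By the first assertion, $h_Q^{-1}h_{Q'}\in G_{\alpha_{QQ'}}$. Working outward from a root, choose preimages $\tilde h_Q$ with $\tilde h_Q^{-1}\tilde h_{Q'}\in\mathbb F_{\alpha_{QQ'}}$ on every edge.

For $g\in X$, choose a maximal clique $Q$ that contains $(\alpha,gG_\alpha)$ for all $\alpha$. Taking $\alpha=\emptyset$ shows that $h_Q=g$. Set $\tilde g=\tilde h_Q$. If $g^{-1}h\in G_\alpha$, then every clique on the path between those of $g$ and $h$ contains $(\alpha,gG_\alpha)$. So each step along this path lies in $\mathbb F_\alpha$.
\end{proof}

\begin{lemma}\label{l:vc}
For every choice of the labels $\lambda_y$, the class $\mathcal H$ has VC dimension $O(m^{6/7}\ln^2m)$.
\end{lemma}
\begin{proof}
We start with an observation about a name $y$ whose window is good. A letter in $\beta(y)$ changes neither $\lambda_y$ nor the membership of $\tau(y)$ in $A$ or in $R$. After a letter in $E_y$, the type $\tau(y)$ is outside $A$, and it is in $R$ if it was in $A\cup R$ before. So along any path that uses only letters of $\alpha(y)$, one of the following holds:
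\begin{enumerate}
\item[(i)] $\tau(y)\notin A$ throughout;
\item[(ii)] $\tau(y)\in A$ throughout, and $\lambda_y$ is constant;
\item[(iii)] $\tau(y)$ leaves $A$ at a letter of $E_y$ and then stays in $R\setminus A$.
\end{enumerate}

Suppose that $M\le m$ points $(y_i,g_iG_{\alpha(y_i)})$ are shattered, and fix $2^M$ hypotheses that shatter them. We move this configuration into the tree and count patterns there.

\emph{Moving to the tree.} For each chosen hypothesis $h_{\omega,U}$ and each point whose name has a good window, take the word $\mathbf p$ of Definition~\ref{d:class}. Write
\[
\mathbf p=\mathbf q_0e_1\mathbf q_1\cdots e_s\mathbf q_s,
\]
where $e_1,\dots,e_s$ are the positions at which $\sub$ of the prefix grows. Then $s\le L_0$. Let $X$ contain every $g_i$, every chosen $\omega$, and the elements $\omega\pi(\mathbf p')$ for the $2s+1$ prefixes $\mathbf p'$ ending at these factors. Then $|X|\le N$. Lift $X$ by Lemma~\ref{l:lift}, and let $\tilde C_i=\tilde g_i\mathbb F_{\alpha(y_i)}$.

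For a chosen hypothesis, give each vertex of the tree the state reached along the geodesic from $\tilde\omega$. Call the vertex of $\tilde C_i$ nearest to $\tilde\omega$ its \emph{gate} $o_i$. If the window of $y_i$ is good, we claim that the value of the hypothesis at point $i$ is
\begin{equation}\label{gate}
\one[\tau(y_i)\in A\text{ at }o_i]\;\lambda_{y_i}(\pi(o_i)).
\end{equation}

Let $o_i^*$ be the lift of $\omega\pi(\mathbf p)$. It lies in $\tilde C_i$. By Lemma~\ref{l:lift},
\[
\tilde\omega^{-1}o_i^*=\mathbf q'_0e_1\mathbf q'_1\cdots e_s\mathbf q'_s,
\]
where $\mathbf q'_j$ uses only letters of $\mathbf q_j$. The effect of appending a letter on $\sub$ depends only on the letter and the current value of $\sub$. Every letter of $\mathbf q_j$ fixes the value held at the start of $\mathbf q_j$. So the displayed word has the same $\sub$ as $\mathbf p$.

Its reduced form $\mathbf p^*$ is a subsequence of it and spells the geodesic to $o_i^*$. The geodesic to $o_i$ is a prefix $\mathbf p^\circ$ of $\mathbf p^*$. Hence
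\[
\sub(\mathbf p^\circ)\subseteq\sub(\mathbf p^*)\subseteq\sub(\mathbf p).
\]
Since $\omega\pi(\mathbf p^\circ)\in g_iG_{\alpha(y_i)}$, the minimality of $\mathbf p$ makes all three sets equal. By Lemma~\ref{l:conf}, the three words reach the same state. The path from $o_i$ to $o_i^*$ is therefore of kind (i) or (ii), and \eqref{gate} follows.

\emph{Counting.} Consider the smallest subtree containing $\tilde g_1,\dots,\tilde g_M$. Call these vertices and its branching vertices \emph{marked}; there are at most $2M$. The vertex of this subtree nearest to $\tilde\omega$ is either marked or interior to a segment between two consecutive marked vertices. This gives at most $4M$ cases. Fix the case and fix $U$.

There are now at most two marked vertices, and a fixed assignment of the indices $i$ to them, such that the geodesic from $\tilde\omega$ to $\tilde g_i$ passes through the vertex assigned to $i$. Let $u$ be one of these vertices, with state $(z,A,R)$. Let $i$ be assigned to $u$. If the window of $y_i$ is not good, the value is $0$, so assume that it is good.

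Suppose $u\notin\tilde C_i$. Then $o_i$ is the vertex of $\tilde C_i$ nearest to $u$, so it does not depend on $\omega$. If the path from $u$ to $o_i$ has a letter with a good window, let $T$ be the first such window. By Lemma~\ref{l:step}, \eqref{gate} is determined by $A\cap\bar T$ and $R\cap\bar T$. If there is no such letter, it is determined by whether $\tau(y_i)\in A$.

Suppose $u\in\tilde C_i$. Then \eqref{gate} equals $\one[\tau(y_i)\in A]\,\lambda_{y_i}(\pi(u))$, unless the path from $o_i$ to $u$ is of kind (iii). In that case $\tau(y_i)\in R$. Moreover $y_i$ is then determined by its type, because $E_{y_i}$ contains the last letter before $u$ at which that type left $A$. Distinct points with $u\in\tilde C_i$ have distinct names. So kind (iii) occurs for at most $|R|\le54\Delta$ indices.

The values at the points assigned to $u$ are thus determined by the traces of $A$ and $R$ on a fixed set of at most $M(m+1)$ types, up to at most $54\Delta$ changes. Lemma~\ref{l:count} gives
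\[
2^M\le|\mathcal U|\cdot4M\cdot\Bigl(\exp\bigl(O(m^{6/7}\ln^2m)\bigr)\,(M+1)^{54\Delta}\Bigr)^2 .
\]
Hence $M=O(m^{6/7}\ln^2m)$. In particular no $m$ points are shattered, so the assumption $M\le m$ loses nothing.
\end{proof}

\begin{lemma}\label{l:labels}
The labels $\lambda_y$ can be chosen so that no scheme with budget $m$ and $b$ side bits is lossless on all the samples $S_g$.
\end{lemma}
\begin{proof}
Choose an independent uniform bit for each name $y$ and each left coset of $G_{\beta(y)}$.

Fix a sequence $Y$ of at most $m$ names, and a window $T$ containing their types. Let $Z=\{T\}\times[n]$ and $J=\bigcup_{y\in Z}E_y$. Let $C$ be a left coset of $G_J$, so that $|C|\ge2^n$. We have three facts.
\begin{enumerate}
\item For $y\in Y$ we have $J\subseteq\beta(y)$. So the labeled examples named by $Y$ are the same in all $S_g$ with $g\in C$.
\item For $y\in Z$ we have $J\cap\beta(y)=\emptyset$, because $x_T\notin T$. By Lemma~\ref{l:lift}, $G_J\cap G_{\beta(y)}$ is trivial. So the bits $\lambda_y(g)$, for $y\in Z$ and $g\in C$, are independent.
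\item For $y\in Z$, the point $(y,gG_{\alpha(y)})$ is constant on left cosets of $G_{E_y}\subseteq G_J$, which have at least $2^n$ elements. So at most $n2^{-n}|C|$ points with names in $Z$ occur in these samples.
\end{enumerate}

Let $\phi(Y,C)$ be the largest fraction of $g\in C$ for which one function is correct on all $n$ examples of $S_g$ named by $Z$. Put $\zeta=2^{-n/2}$ and $j=\lceil\zeta|C|\rceil$. Since $n\ge8$, we have $n2^{-n}\le\zeta$ and $e\zeta\le1/4$. By the second and third facts,
\[
\Pr[\phi(Y,C)\ge\zeta]\le2^{n2^{-n}|C|}\binom{|C|}{j}2^{-nj}
\le2^{\zeta|C|}(e\zeta)^j\le2^{-\zeta|C|}\le2^{-1/\zeta}\le\zeta .
\]
So $\mathbb E\,\phi(Y,C)\le2\zeta$. Let $\phi(Y)$ be the average of $\phi(Y,C)$ over the cosets $C$. There are at most $(n|\mathcal T|+1)^m$ sequences $Y$. By \eqref{n}, some choice of labels satisfies $2^b\sum_Y\phi(Y)<1$.

Fix these labels and take any scheme. By the first fact, for given $Y$ and side bits the scheme returns a single function throughout each coset $C$. This choice therefore succeeds for at most a $\phi(Y)$ fraction of all $g\in G$. Summing over $Y$ and the side bits shows that every choice fails for some $g$.
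\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $m=\lfloor c_0d^{7/6}/\ln^{7/3}d\rfloor$ and take the labels from Lemma~\ref{l:labels}. If $c_0$ is small enough, Lemma~\ref{l:vc} shows that $\mathcal H$ has VC dimension at most $d$.

At a point of $S_g$ whose name has a window good for $U$, the word defining $h_{g,U}$ is empty. The initial state has $A=V$, so the prediction is the correct label $\lambda_y(g)$. Now draw $U$ uniformly from $\mathcal U$. By Lemma~\ref{l:thr}, $h_{g,U}$ misclassifies each example of $S_g$ with probability at most $\exp(-m^{5/7})$, which is at most $\exp(-d^{4/5})$ for large $d$. So every $S_g$ is $\exp(-d^{4/5})$-realizable, and Lemma~\ref{l:labels} completes the proof.
\end{proof}

\end{document}
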